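\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{deff}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\title{Inside the lazy regime: how width sets the depth of what a network learns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Bayesian posterior on $n$ examples, or under gradient flow up to time $n$, a fully-connected network of width $m\gg n$ keeps an almost constant Neural Tangent Kernel. Such a network is usually regarded as a kernel machine whose depth is immaterial. We show that this regime is divided by the thresholds $m=n^{2},n^{3/2},n^{4/3},\dots$, and we determine what is learned between them. Let $m=n^\beta$ with $1+\frac1{D+1}<\beta<1+\frac1D$, and take a network with a smooth rectifier and any fixed number $L\ge D+2$ of hidden layers. Its posterior learns a sparse Boolean task from polynomially many examples if and only if the task is approximable by polynomial-size networks with $D$ hidden layers acting on constant-degree polynomials. Thus parity is learned for $\beta<2$ and not for $\beta>2$, and every constant-depth threshold circuit is learned at some $\beta>1$, although the kernel stays asymptotically constant. The proof rests on a depth collapse theorem that holds for any training algorithm: within distance $R$ of initialization, $D$ rounds of nonlinear computation reproduce the output up to $R^{D+2}/m^{(D+1)/2}$, ignoring logarithms. A dimension-free learning bound matches these exponents. That bound concerns the number of examples and makes no claim on running time.
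\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of \citet{jacot} reduces the training of a sufficiently wide network to a linear problem. Bayesian networks have a parallel limit, in which they become Gaussian processes~\citep{neal,hron}. Two conclusions are commonly drawn from these limits. A network whose kernel does not move learns no features~\citep{chizat19,yanghu}, and its depth adds essentially nothing to what it can learn~\citep{bietti}.

\citet{starnaud} question both conclusions. They observe that a hidden layer can move appreciably as a whole while its neurons barely move, and they argue that the architecture should be scaled together with the size of the dataset and the stopping time. They leave open what such movements contribute to generalization. Behind this lies a basic question about overparameterized models: \emph{what can a deep network learn while its NTK stays constant?}

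We answer it for the posterior distribution, which is the stationary law of noisy gradient descent, and we obtain the same upper limit for gradient flow. Let the width be $m=n^\beta$, where $n$ is the number of examples. The NTK is asymptotically constant for every $\beta>1$. Our first contribution, Theorem~\ref{thm:learn}, shows that the posterior nevertheless learns any network with $D$ hidden layers once $n$ exceeds $m^{D/(D+1)}$ by a factor depending on the norm of that network. This holds for every input distribution and does not involve the input dimension.

Our second contribution, Theorem~\ref{thm:collapse}, is the converse. As long as the squared distance from initialization is well below $m^{(D+1)/(D+2)}$, a network of any fixed depth can perform only $D$ successive nonlinear computations on top of its frozen features. Theorem~\ref{thm:main} combines the two results into the exact description in Table~\ref{tab:main}. The kernel picture is its first row. Each further threshold makes one more layer available for learning.

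\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Width $m=n^\beta$ & Learned from polynomially many examples & Example\\
\midrule
$\beta>2$ & signs of constant-degree polynomials & majority\\
$3/2<\beta<2$ & one hidden layer on such polynomials & parity\\
$4/3<\beta<3/2$ & two hidden layers & generalized inner product\\
$1+\frac1{D+1}<\beta<1+\frac1D$ & $D$ hidden layers & majority circuits of depth $D+1$\\
\bottomrule
\end{tabular}
\caption{The content of Theorem~\ref{thm:main}. The NTK is asymptotically constant in every row.}
\label{tab:main}
\end{table}

\section{Related work}

We review what is known about width in Section~\ref{sec:width} and about depth in Section~\ref{sec:depth}, and we place our results in Section~\ref{sec:gaps}.

\subsection{Role of width}\label{sec:width}

Near initialization, the Hessian of a smooth network has norm of order $m^{-1/2}$ up to logarithms~\citep{liu}; see also \citet{lee}. At distance $R$, the kernel therefore changes by about $R/\sqrt m$ and the linearization errs by about $R^2/\sqrt m$. \citet{boix} find the corresponding sharp time scale for general rescaled models. Quadratic and higher-order expansions extend the linear theory~\citep{allenzhu,bailee,huangyau}. We will see in Section~\ref{sec:implications} that no Taylor expansion of fixed order describes the posterior when $\beta<2$.

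For Bayesian networks with $n$ proportional to $m$, statistical physics proposes descriptions by renormalized kernels~\citep{lisomp,pacelli}. The idea that a few exceptionally large neurons can carry a learned feature appears in \citet{vanmeegen} and in the heuristic scaling arguments of \citet{rubin}. Our construction is a multilayer form of that idea. \citet{buzaglo} prove that a random interpolating network with quantized weights generalizes when a narrow teacher exists, by embedding the teacher in the student. Closest in aim is the work of \citet{vaintrob}, who study learnability for Gibbs posteriors in the mean-field scaling by compressing networks under an entropy budget proportional to the width. Our budget is much smaller than the width, and this is what produces the thresholds.

\subsection{Role of depth}\label{sec:depth}

For ReLU networks, the deep and shallow NTKs have essentially the same eigenvalue decay on the sphere~\citep{bietti}. Work on the effect of depth has accordingly let it diverge, either after the width~\citep{xiao,starnaud} or in proportion to it~\citep{hanin}. We keep the depth fixed. The classes that we obtain are those of circuit complexity, since networks with polynomial size and weights correspond layer by layer to majority circuits~\citep{maass}. Only the first levels of this hierarchy have been separated~\citep{aspnes,bns,hastad}, and there are known barriers to separating the higher ones~\citep{vardi}.

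\subsection{Gaps in the literature and road map}\label{sec:gaps}

To our knowledge, no earlier result identifies what a deep network learns when $n\ll m\ll n^2$. After the notation and background of Sections~\ref{sec:notation} and~\ref{sec:background}, we fill this gap along two axes.

\begin{description}
\item[Learning features under a constant kernel (width axis).] In Section~\ref{sec:features}, we show that a $D$-layer computation can be placed inside a random network at squared distance of order $m^{D/(D+1)}$. This gives a risk bound for the posterior.
\item[The depth that a wide network can use (depth axis).] In Section~\ref{sec:effective}, we show that a network any closer to initialization, by a power of $m$, is simulated with $D-1$ layers. We deduce the characterization in Table~\ref{tab:main}.
\end{description}

Section~\ref{sec:conclusion} concludes. The appendices collect the assumptions and the remaining proofs.

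\section{Notation}\label{sec:notation}

Inputs lie on the sphere $S^{d-1}$ and labels are $y=\pm1$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $|\cdot|_1$, $|\cdot|_\infty$ for the other usual vector norms. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product. The standard Gaussian law on parameters is $\gamma$. A superscript $\circ$ marks quantities evaluated at an initialization $\theta^\circ\sim\gamma$.

The letter $C$ denotes constants that may change between occurrences. They depend on the activation, the loss, the depth and any exponents declared fixed, but never on $m,n,d$, the radius $R$ or the data distribution. We write $a\lesssim b$ for $a\le C(\log m)^Cb$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(m^{-p})$ for every $p$, uniformly in the input. Given a radius $1\le R\le\sqrt m$, we put $\eps=R/\sqrt m$.

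\section{Background on the NTK and overparameterization}\label{sec:background}

We use the parameterization of \citet{jacot}, with $L$ hidden layers of width $m$ and parameters $\theta=(W_1,\dots,W_{L+1})$:
\[
z_1=W_1x,\qquad h_l=\sigma(z_l),\qquad z_{l+1}=\bar W_{l+1}h_l,\qquad f_\theta(x)=z_{L+1}\in\R,
\]
where $\bar W_l=W_l/\sqrt m$. The activation $\sigma$ is softplus, GELU or SiLU. The properties that we use are listed in Appendix~\ref{app:assumptions}. The NTK is $\Theta_\theta(x,x')=\langle\nabla f_\theta(x),\nabla f_\theta(x')\rangle$. The limiting feature kernels are
\[
\Sigma^{(0)}(x,x')=x^\top x',\qquad \Sigma^{(l)}(x,x')=\E\,\sigma(G(x))\sigma(G(x')),
\]
where $G$ is a centered Gaussian process with covariance $\Sigma^{(l-1)}$. We denote by $\mathcal H^{(l)}$ the reproducing kernel Hilbert space of $\Sigma^{(l)}$.

Fix a smooth nonincreasing loss $\varphi:\R\to(0,1]$ with $\varphi(t)=O(t^{-2})$ as $t\to+\infty$. For a distribution $P$ of pairs $(x,y)$, the risk is $\Risk(\theta)=\E_P\,\varphi(yf_\theta(x))$. Its empirical version on $n$ independent examples is $\hat\Risk$. The classification error is at most $\Risk/\varphi(0)$.

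\begin{deff}[Posterior]
The posterior is $\pi(d\theta)=Z^{-1}e^{-n\hat\Risk(\theta)}\gamma(d\theta)$. Its risk $\Risk_{n,m}$ is the expectation of $\Risk(\theta)$ over the sample and over $\theta\sim\pi$.
\end{deff}

This includes genuine Bayesian posteriors. For the logistic likelihood with label flips, $p(t)=\frac13+\frac13(1+e^{-t})^{-1}$, take $\varphi=-\log(\frac32p)$. The posterior is also the stationary law of the noisy gradient flow $d\theta=-(\nabla\hat\Risk+\theta/n)\,dt+\sqrt{2/n}\,dB$. The next two statements, both essentially known, explain why widths $m\gg n$ are called lazy.

\begin{prop}\label{prop:radius}
For every sample, $\theta\sim\pi$ can be coupled with $\theta^\circ\sim\gamma$ so that $\E|\theta-\theta^\circ|^2\le2n$. Gradient flow on $\hat\Risk$ started at $\theta^\circ$ satisfies $|\theta_t-\theta^\circ|^2\le t$.
\end{prop}
\begin{proof}
We have $\KL(\pi\|\gamma)\le-\log Z\le n$. The inequality of \citet{talagrand} bounds the squared quadratic Wasserstein distance to $\gamma$ by $2\KL(\pi\|\gamma)$. For gradient flow, $|\theta_t-\theta^\circ|^2\le t\int_0^t|\dot\theta|^2\le t\hat\Risk(\theta^\circ)$.
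\end{proof}

\begin{prop}[cf.\ \citealp{liu}]\label{prop:lazy}
Fix $x,x'$. W.o.p., every $\theta$ with $|\theta-\theta^\circ|\le R$ satisfies $|z_l-z_l^\circ|\le CR$ for all $l$, and $|\Theta_\theta(x,x')-\Theta_{\theta^\circ}(x,x')|\lesssim\eps$.
\end{prop}

A proof is given in Appendix~\ref{app:lemmas}. When $m=n^\beta$ with $\beta>1$, both the kernel and the typical neuron therefore move by a negative power of $n$.

\section{Feature learning}\label{sec:features}

We begin with a toy computation showing that much can happen at such distances.

\begin{example}\label{ex:chain}
Pick one neuron in each of the last $D$ hidden layers. Perturb the incoming weights of the first by a vector of norm $r$, and add $r$ to each of the $D$ weights leading from it along the chain to the output. The first preactivation has size $r$, and each link multiplies this size by $r/\sqrt m$. The output thus changes by about $r^{D+1}/m^{D/2}$, which is of order one when $r^2=m^{D/(D+1)}$. This is far below $m$. Yet every neuron in the chain is so large that its random initial value is negligible, and it acts as an exact ReLU.
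\end{example}

The following definition describes the functions that such chains compute.

\begin{deff}[Teacher]\label{def:teacher}
Let $0\le D<L$. A teacher with $D$ hidden layers and width $s$ is a function $g=u_D$, where
\[
u_0=\phi(x),\qquad u_j=A_j\relu(u_{j-1})\quad(1\le j\le D).
\]
Here $u_j\in\R^s$ for $j<D$, $u_D\in\R$, and the coordinates $\phi_i$ of $\phi$ lie in $\mathcal H^{(L-D)}$. Its norm is $\|\phi\|\prod_j|A_j|$, where $\|\phi\|^2=\sum_i\|\phi_i\|^2_{\mathcal H^{(L-D)}}$.
\end{deff}

Affine functions belong to $\mathcal H^{(L-D)}$, so ordinary ReLU networks are teachers. Biases are carried by a constant coordinate.

\begin{thm}[Learning $D$ layers]\label{thm:learn}
Let $g$ be a teacher with $D$ hidden layers, width $s$ and norm at most $N$. Let $M,N\ge1$ and $m\ge(sMN)^{D+4}$. For every distribution $P$ and every $n$,
\[
\Risk_{n,m}\le2P\big(yg(x)<1\big)+\frac C{M^2}+C(MN)^{\frac2{D+1}}\,\frac{m^{\frac D{D+1}}}n .
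\]
\end{thm}

The posterior does not know $g$ or $D$, so the bound holds for all teachers simultaneously. Its proof rests on a rigorous form of Example~\ref{ex:chain}.

\begin{lem}\label{lem:plant}
Under the hypotheses of Theorem~\ref{thm:learn}, define $r$ by $r^{D+1}=MNm^{D/2}$. There is a perturbation $\Delta$ of the layers above $L-D$, depending only on $W_1^\circ,\dots,W^\circ_{L-D}$, such that
\[
\E|\Delta|^2\le Cr^2,\qquad \E\big(f_{\theta^\circ+\Delta}(x)-Mg(x)\big)^2\le C.
\]
The expectations are over $\theta^\circ\sim\gamma$ and an independent input $x$ drawn from $P$.
\end{lem}
\begin{proof}
By homogeneity we may write $g=Nu_D$ with $\|\phi\|\le1$ and $|A_j|\le1$. Put $l=L-D$, and let $\|\cdot\|_2$ be the $L^2$ norm over $(\theta^\circ,x)$.

We first read $\phi$ from layer $l$. Let $K$ and $\hat K$ be the integral operators on $L^2(P)$ with kernels $\Sigma^{(l)}$ and $h^\circ_l(x)^\top h^\circ_l(x')/m$. By Lemma~\ref{lem:kernel} in Appendix~\ref{app:lemmas}, $\E\|\hat K-K\|_{\mathrm{HS}}^2\le C/m$. In $L^2(P)$ we have $\phi_i=K^{1/2}\psi_i$ with $\sum_i\|\psi_i\|^2\le1$. Set $\lambda=m^{-1/2}$ and $q_i=(K+\lambda)^{-1}\phi_i$. The spectral theorem gives
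\[
\sum_i\|q_i\|^2\le\lambda^{-1},\qquad\sum_i\langle q_i,Kq_i\rangle\le1,\qquad\sum_i\|Kq_i-\phi_i\|^2\le\lambda .
\]
Let $V$ be the matrix with rows $m^{-1/2}\E_x[q_i(x)h_l^\circ(x)]$, and put $\hat\phi=Vh_l^\circ/\sqrt m$. Then $\hat\phi_i=\hat Kq_i$ and $|V|^2=\sum_i\langle q_i,\hat Kq_i\rangle$. Hence
\[
\E|V|^2\le C,\qquad\|\hat\phi-\phi\|_2\le Cm^{-1/4}.
\]

Let $\Delta$ add $rV$ to the first rows of $W_{l+1}$, and $rA_j$ to the top left block of $W_{l+1+j}$ for $1\le j\le D$. Then $\E|\Delta|^2\le Cr^2$. The assumption on $m$ gives $MN\le m^{1/4}$ and $sr^2\le m$. Each matrix $W^\circ_{l+1+j}$ is independent of the vector it multiplies, so by induction all hidden layers of the perturbed network satisfy $\E|h|^2\le Cm$.

Let $p_j$ consist of the first $s$ coordinates of $z_{l+1+j}$ for $j<D$, and let $p_D$ be the output. Then
\[
p_0=G_0+r\hat\phi,\qquad p_j=G_j+\frac r{\sqrt m}A_j\sigma(p_{j-1}),
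\]
where $G_j$ is the contribution of the unperturbed weights. By the independence just noted, $\|G_j\|_2\le C\sqrt s$ for $j<D$, and $\|G_D\|_2\le C$. Put $c_j=r(r/\sqrt m)^j$ and $\eta_j=\|p_j/c_j-u_j\|_2$. Since $\sigma-\relu$ is bounded and $\relu$ is homogeneous and $1$-Lipschitz,
\[
\eta_0\le Cm^{-1/4}+\frac{\|G_0\|_2}{c_0},\qquad\eta_j\le\eta_{j-1}+\frac{C\sqrt s}{c_{j-1}}+\frac{\|G_j\|_2}{c_j}.
\]
We have $c_D=MN\le m^{1/4}$, and $c_D/c_j\le s^{-1/2}$ for $j<D$. Therefore $\|p_D-Mg\|_2=c_D\eta_D\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\mu$ be the law of $\theta^\circ+\Delta$. Conditionally on the first $L-D$ layers it is a shifted standard Gaussian, so $\KL(\mu\|\gamma)=\frac12\E|\Delta|^2\le Cr^2$. Chebyshev's inequality gives
\[
\E_\mu\Risk\le P(yg<1)+\varphi(M/2)+C/M^2\le P(yg<1)+C/M^2 .
\]
We conclude by the standard PAC-Bayes argument~\citep{catoni}. Since $e^{-t}\le1-t/2$ on $[0,1]$, each fixed $\theta$ satisfies $\E\exp(\frac n2\Risk(\theta)-n\hat\Risk(\theta))\le1$. Integrating against $\gamma$ gives $\E[Z\,\E_\pi e^{n\Risk/2}]\le1$. Jensen's inequality and the Gibbs variational principle now yield
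\[
\tfrac n2\Risk_{n,m}\le\E[-\log Z]\le n\,\E_\mu\Risk+\KL(\mu\|\gamma).\qedhere
\]
\end{proof}

A constant kernel is therefore compatible with learning many layers of features. We next ask whether a more ingenious perturbation, spread over many neurons and adapted to the random weights, can do better than a chain.

\section{Effective depth as width increases}\label{sec:effective}

We state the two main results of this section first and prove them afterwards. The first uses Newton's method applied to the equations of the forward pass, a device also used to parallelize sequential models~\citep{lim}.

\begin{deff}[Newton iterates]\label{def:newton}
Given $\theta^\circ$, $\theta$ and $x$, put $z_l^{[-1]}=z_l^\circ$. For $j\ge0$, define $z_1^{[j]}=W_1x$ and
\begin{equation}\label{eq:newton}
z_{l+1}^{[j]}=\bar W_{l+1}\Big(\sigma(z_l^{[j-1]})+\sigma'(z_l^{[j-1]})\odot\big(z_l^{[j]}-z_l^{[j-1]}\big)\Big).
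\end{equation}
We write $f^{[j]}_\theta(x)=z^{[j]}_{L+1}$.
\end{deff}

Round $0$ applies the activation only to frozen quantities. Each later round applies it once, in all layers in parallel, to the result of the previous round. All other operations are sums and products of bounded degree. In this sense $f^{[D]}$ has $D$ learned nonlinear stages, whatever the value of $L$.

\begin{thm}[Depth collapse]\label{thm:collapse}
Fix $L\ge1$ and $D\ge0$. For every input $x$ and every $1\le R\le\sqrt m$, w.o.p.,
\[
\sup_{|\theta-\theta^\circ|\le R}\big|f_\theta(x)-f_\theta^{[D]}(x)\big|\lesssim\frac{R^{D+2}}{m^{(D+1)/2}} .
\]
\end{thm}

For $D=0$ this is the familiar scale $R^2/\sqrt m$. In general it is the size of the output of a chain of $D+1$ neurons in Example~\ref{ex:chain}.

To obtain an exact statement about learning, we specialize to Boolean data. A \emph{task} is a sequence of distributions $P_k$ of pairs $(\xi,y)\in\{\pm1\}^k\times\{\pm1\}$. As in the sparse parity problem, the relevant bits are presented among irrelevant ones. The network receives
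\[
x=(\xi,\zeta)/\sqrt d,\qquad d=k^2,
\]
where $\zeta\in\{\pm1\}^{d-k}$ is independent of $(\xi,y)$ and may be random or constant.

\begin{deff}[Depth of a task]\label{def:class}
Let $\mathcal A_0(k,C)$ be the set of multilinear polynomials in $\xi$ of degree at most $C$ with coefficients bounded by $k^C$. Let $\mathcal A_{j+1}(k,C)$ consist of the sums of at most $k^C$ terms $c\relu(g)$ with $|c|\le k^C$ and $g\in\mathcal A_j(k,C)$. A task has \emph{depth at most $D$} if for every $\delta>0$ there are $C$ and $g_k\in\mathcal A_D(k,C)$ with $\limsup_kP_k(yg_k(\xi)<1)\le\delta$.
\end{deff}

\begin{deff}[Learnability]
A task is \emph{learnable at width exponent $\beta$} if for every $\delta>0$ there is an integer $A\ge1$ such that $\limsup_k\Risk_{n,m}\le\delta$ for $n=k^A$ and $m=\lceil n^\beta\rceil$.
\end{deff}

\begin{thm}[What the posterior learns]\label{thm:main}
Let $D\ge0$, with the convention $1/0=\infty$.
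\begin{enumerate}[label=\alph*)]
\item If $1\le\beta<1+\frac1D$ and $L\ge D+2$, every task of depth at most $D$ is learnable at width exponent $\beta$.
\item If $\beta>1+\frac1{D+1}$, then for any $L$, every task learnable at width exponent $\beta$ has depth at most $D$.
\end{enumerate}
In particular, for $1+\frac1{D+1}<\beta<1+\frac1D$ and $L\ge D+2$, the learnable tasks are exactly those of depth at most $D$.
\end{thm}

Three comments help to interpret this result. First, part b) uses the posterior only through Proposition~\ref{prop:radius}. It holds equally for gradient flow run up to time $n$, on a sample of any size.

Second, the number of layers that can be learned is $\lfloor1/(\beta-1)\rfloor$ when $1/(\beta-1)$ is not an integer. Once $L$ exceeds this number by two, further depth does not enlarge the learnable class. The equivalence of deep and shallow kernels has an analogue at every level.

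Third, the theorem is unconditional, but we do not prove that the classes in Definition~\ref{def:class} are all distinct. The first two are (Corollary~\ref{cor:parity}). Separating the others is an average-case form of the open depth hierarchy problem for threshold circuits.

\subsection{Auxiliary results and definitions}\label{sec:aux}

The difficulty in Theorem~\ref{thm:collapse} is that $\theta$ may depend arbitrarily on the random weights. We handle it by confining the errors to sets that do not depend on $\theta$ and are too small to exploit the next layer.

Fix $x$ and $R$. For a bounded set $T\subset\R^m$ containing $0$, let $\operatorname{rad}(T)=\sup_{u\in T}|u|$, and let $w(T)=\E\sup_{u\in T}\langle G,u\rangle$ be its Gaussian width. We use two classical facts~\citep[Chapters 5, 7 and 8]{vershynin}. By the Sudakov--Fernique inequality, a $\lambda$-Lipschitz map multiplies Gaussian width by at most $\lambda$. By Chevet's inequality and Gaussian concentration, a standard Gaussian matrix $W$ satisfies
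\begin{equation}\label{eq:chevet}
\sup_{u\in T,\,v\in T'}\langle v,Wu\rangle\le\operatorname{rad}(T)w(T')+w(T)\operatorname{rad}(T')+t\operatorname{rad}(T)\operatorname{rad}(T')
\end{equation}
with probability at least $1-e^{-t^2/2}$. In particular $\|\bar W_l^\circ\|_{\mathrm{op}}\le3$ w.o.p.\ for $l\ge2$.

Let $\mathcal K=\{u:|u|\le1,\ |u|_1\le R\}$, so that $w(\mathcal K)\le R\,\E|G|_\infty\lesssim R$. Its support function is the norm
\[
\|v\|_*=\sup_{u\in\mathcal K}\langle u,v\rangle=\min\{|v'|+R|v''|_\infty:\ v=v'+v''\}\le|v| .
\]
Let $\clip_t$ be the Euclidean projection onto $[-t,t]^m$. The second formula shows that $\|v\|_*\le\tau$ implies
\begin{equation}\label{eq:spread}
|v-\clip_{\tau/R}v|\le\tau,\qquad|b\odot v|\le(|b|_\infty+|b|/R)\,\tau\quad\text{for all }b\in\R^m .
\end{equation}

\begin{deff}[Thin vectors]
A vector $v\in\R^m$ depending on $(\theta^\circ,\theta)$ is \emph{$\rho$-thin at layer $l$} if there is a compact set $T\ni0$, determined by $W_1^\circ,\dots,W_l^\circ$, such that w.o.p.
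\[
\operatorname{rad}(T)\lesssim\rho,\qquad w(T)\lesssim R\rho,\qquad v\in T\ \text{ whenever }|\theta-\theta^\circ|\le R .
\]
\end{deff}

In the next lemma and in Section~\ref{sec:proofcollapse}, all bounds hold w.o.p.\ and uniformly over the ball $|\theta-\theta^\circ|\le R$.

\begin{lem}\label{lem:thin}
\begin{enumerate}[label=\alph*)]
\item If $|v|\lesssim\eps\rho$, or if $|v|\lesssim\rho$ and $|v|_1\lesssim R\rho$, then $v$ is $\rho$-thin at every layer.
\item A sum of two $\rho$-thin vectors at layer $l$ is $\rho$-thin there. If $v$ is $\rho$-thin at layer $l$, and $F$ is a $\lambda$-Lipschitz map determined by $W_1^\circ,\dots,W^\circ_l$ with $F(0)=0$, then $F(v)$ is $\lambda\rho$-thin there.
\item Let $v$ be $\rho$-thin at layer $l$. If $l<L$, then $\bar W_{l+1}v$ is $\rho$-thin at layer $l+1$ and $\|\bar W_{l+1}v\|_*\lesssim\eps\rho$. If $l=L$, then $|\bar W_{L+1}v|\lesssim\eps\rho$.
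\end{enumerate}
\end{lem}
\begin{proof}
For a), take a multiple of the ball of radius $\eps$, whose width is at most $\eps\sqrt m=R$, or a multiple of $\mathcal K$. For b), take the Minkowski sum or the image $F(T)$.

For c), we have $|(\bar W_{l+1}-\bar W^\circ_{l+1})v|\le\eps|v|\lesssim\eps\rho$. By a) and b), it suffices to treat $\bar W^\circ_{l+1}v$. This vector is $\rho$-thin at layer $l+1$ by b). The matrix $W^\circ_{l+1}$ is independent of $T$, so we may apply \eqref{eq:chevet} conditionally on the first $l$ layers, with $t=\log m$. Take $T'=\mathcal K$ if $l<L$ and $T'=[-1,1]$ if $l=L$. After division by $\sqrt m$, the bound is $\lesssim R\rho/\sqrt m=\eps\rho$.
\end{proof}

The second auxiliary result turns Newton iterates into the networks of Definition~\ref{def:class}.

\begin{prop}\label{prop:simulate}
Fix $D\ge0$ and $A\ge1$, and let $k\le m\le k^A$. There are a constant $C$ and functions $g_{\theta^\circ,\theta,\zeta}\in\mathcal A_D(k,C)$ such that, for every $x=(\xi,\zeta)/\sqrt d$, w.o.p.,
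\[
\sup_{|\theta-\theta^\circ|\le\sqrt m}\big|f_\theta^{[D]}(x)-g_{\theta^\circ,\theta,\zeta}(\xi)\big|\le1/m .
\]
\end{prop}
\begin{proof}
W.o.p., all entries of $\theta^\circ$ and $\theta$ are bounded by $m$. We set $g=0$ when they are not.

\emph{Frozen features are nearly polynomials.} Put $x(t)=(t\xi,\zeta)/\sqrt d$, so that $|x'(t)|=k^{-1/2}$. For all $i,p$ and $t\in[0,1]$, each coordinate $F$ of $z_l^\circ$, $\sigma(z_l^\circ)$ or $\sigma'(z_l^\circ)$ satisfies
\[
\|\partial_t^iF(x(t))\|_{L^p(\gamma)}\le C_{i,p}\,k^{-i/2}.
\]
This is clear for $z_1^\circ$. It passes from $z_l^\circ$ to $\sigma(z_l^\circ)$ and $\sigma'(z_l^\circ)$ by the chain rule and H\"older's inequality. It passes to $z_{l+1}^\circ$ because, given the earlier layers, each coordinate of $\partial_t^iz^\circ_{l+1}$ is a centered Gaussian with variance $|\partial_t^ih_l^\circ|^2/m$. By Taylor's formula, Markov's inequality and a union bound, w.o.p.\ every such $F$ is within $k^{-J/2}$ of its Taylor polynomial of degree $J$ in $\xi$ at $\xi=0$. Here $J$ is a constant chosen below. The coefficients of these polynomials depend only on $(\theta^\circ,\zeta)$ and are bounded by a power of $m$ depending on $J$.

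\emph{Each round costs one layer.} Expand \eqref{eq:newton}. A coordinate of $z^{[j]}$ is a sum of at most $Cm^L$ terms. Each term is a coefficient bounded by $m^C$, independent of $x$, times a product of at most $L+1$ factors. Each factor is a coordinate of $W_1x$, or has the form $t$, $\sigma(t)$ or $\sigma'(t)$ for a coordinate $t$ of $z^{[j-1]}$. For $j\le D$, all iterates are therefore bounded by $m^C$. An error at most $1$ in the inputs of a round is amplified by at most $m^C$. These exponents do not depend on $J$.

In round $0$, replace the frozen factors by their Taylor polynomials and reduce using $\xi_i^2=1$. This gives elements of $\mathcal A_0$.

In round $j\ge1$, we have $W_1x=z_1^{[j-1]}$, so each product is a function of at most $L+1$ coordinates of $z^{[j-1]}$. On a cube of side $m^C$, this function and its Lipschitz constant are bounded by a power of $m$. It is then within $k^{-J/2}$ of a ReLU network with one hidden layer whose size and weights are polynomial in $k$. To see this, extend it periodically by reflection and take a Fej\'er mean of polynomial order. There are polynomially many terms because the number of variables is bounded. Each term is a Lipschitz function of one linear form, which we interpolate piecewise linearly.

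Affine combinations of boundedly many elements of $\mathcal A_{j-1}$ remain in $\mathcal A_{j-1}$, with a larger constant. Substituting the approximations from round $j-1$ therefore gives elements of $\mathcal A_j$. The final error is at most $m^Ck^{-J/2}$, which is at most $1/m$ for large $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{sec:proofcollapse}

The idea is that the nonlinearity turns a spread-out error into a smaller thin one, and the next random matrix spreads it out again. Each Newton round gains a factor $\eps$.

\begin{proof}
Put $e_l^j=z_l-z_l^{[j]}$ and $\rho_j=R\eps^j$. Define
\[
Q(z,e)=\sigma(z)-\sigma(z-e)-\sigma'(z-e)e .
\]
Since $\sigma',\sigma'',\sigma'''$ are bounded and $\partial_eQ=\sigma''(z-e)e$, for scalar arguments we have
\begin{equation}\label{eq:Q}
|Q|\le C\min(e^2,|e|),\qquad|\partial_eQ|\le C|e|,\qquad|\partial_zQ|\le Ce^2 .
\end{equation}
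Subtracting \eqref{eq:newton} from the forward pass gives, for $j\ge0$,
\begin{equation}\label{eq:error}
e_1^j=0,\qquad e_{l+1}^j=\bar W_{l+1}\Big(\sigma'(z_l^{[j-1]})\odot e_l^j+Q(z_l,e_l^{j-1})\Big).
\end{equation}
We prove the following statements for $j=0,\dots,D$. The theorem is the last bound in $(\mathrm E_D)$.
\begin{description}
\item[$(\mathrm S_j)$] For $l\le L$, the vector $Q(z_l,e_l^{j-1})$ is $\rho_j$-thin at layer $l$.
\item[$(\mathrm E_j)$] For $l\le L$, the vector $e_l^j$ is $\rho_j$-thin at layer $l$ and $\|e_l^j\|_*\lesssim\rho_{j+1}$. Moreover $|e^j_{L+1}|\lesssim\rho_{j+1}$.
\end{description}

\emph{Proof of $(\mathrm S_0)$.} Proposition~\ref{prop:lazy} gives $|e_l^{-1}|\le CR$. By \eqref{eq:Q}, the vector $Q(z_l,e_l^{-1})$ has Euclidean norm at most $CR$ and $\ell_1$ norm at most $CR^2$. Apply Lemma~\ref{lem:thin}a).

\emph{From $(\mathrm S_j)$ to $(\mathrm E_j)$.} We use induction on $l$, starting from $e_1^j=0$. Write the vector in parentheses in \eqref{eq:error} as
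\[
\sigma'(z_l^\circ)\odot e_l^j+b\odot e_l^j+Q(z_l,e_l^{j-1}),\qquad b=\sigma'(z_l^{[j-1]})-\sigma'(z_l^\circ).
\]
The first term is $\rho_j$-thin by Lemma~\ref{lem:thin}b), and the third by $(\mathrm S_j)$. For the second, we have $|b|_\infty\le C$ and $|b|\le C|e_l^{-1}-e_l^{j-1}|\lesssim R$, using $(\mathrm E_{j-1})$ if $j\ge1$. Thus \eqref{eq:spread} gives $|b\odot e_l^j|\lesssim\rho_{j+1}=\eps\rho_j$, and this term is $\rho_j$-thin by Lemma~\ref{lem:thin}a). Lemma~\ref{lem:thin}c) completes the step, including at the output.

\emph{From $(\mathrm E_j)$ to $(\mathrm S_{j+1})$.} Fix $l$ and abbreviate $e=e_l^j$, $z=z_l$. By \eqref{eq:spread}, there is a deterministic $t\lesssim\rho_{j+1}/R=\eps^{j+1}$ such that $\bar e=\clip_te$ and $e'=e-\bar e$ satisfy $|e'|\lesssim\rho_{j+1}$. Decompose
\[
Q(z,e)=Q(z^\circ,\bar e)+\big[Q(z,\bar e)-Q(z^\circ,\bar e)\big]+\big[Q(z,e)-Q(z,\bar e)\big].
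\]
We show that each term is $\rho_{j+1}$-thin.

The map $e\mapsto Q(z^\circ,\clip_te)$ fixes $0$, is determined by the first $l$ initial layers, and is $Ct$-Lipschitz by \eqref{eq:Q}. Since $t\rho_j\lesssim\rho_{j+1}$, Lemma~\ref{lem:thin}b) handles the first term.

By \eqref{eq:Q}, the second term has norm at most $Ct^2|z-z^\circ|\lesssim R\eps^{2j+2}\le\eps\rho_{j+1}$. Lemma~\ref{lem:thin}a) applies.

Coordinate $i$ of the third term vanishes unless $e_i'\ne0$, in which case $|e_i|=t+|e_i'|$. By \eqref{eq:Q}, it is at most both $C(t+|e_i'|)|e_i'|$ and $C(t+|e_i'|)$ in absolute value. Use the former when $|e_i'|\le1$ and the latter otherwise. This gives the bound
\[
Ct|e_i'|+C\min(|e_i'|^2,|e_i'|).
\]
The third term is therefore a sum $v+v'$ with
\[
|v|\le Ct|e'|\lesssim\eps\rho_{j+1},\qquad|v'|\le C|e'|\lesssim\rho_{j+1},\qquad|v'|_1\le C|e'|^2\lesssim R\rho_{j+1}.
\]
Both $v$ and $v'$ are $\rho_{j+1}$-thin by Lemma~\ref{lem:thin}a). This proves $(\mathrm S_{j+1})$.

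The induction has boundedly many steps. It thus loses a bounded power of $\log m$ and uses boundedly many events of overwhelming probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of a)]
Fix $\delta$ and take $g_k\in\mathcal A_D(k,C)$ as in Definition~\ref{def:class}. Since $L-D\ge2$, Lemma~\ref{lem:kernel} gives $\Sigma^{(L-D)}(x,x')=\sum_ic_i(x^\top x')^i$ with all $c_i>0$ and independent of $d$. A monomial of degree $i$ in $x$ then has norm at most $c_i^{-1/2}$ in $\mathcal H^{(L-D)}$. Since $\xi$ consists of coordinates of $kx$, the function $g_k$ is a teacher with $D$ hidden layers whose width and norm are bounded by a fixed power of $k$.

Apply Theorem~\ref{thm:learn} with $M=k$. The condition $\beta<1+1/D$ means that $m^{D/(D+1)}/n\le2n^{-c}$ for some $c>0$ depending only on $\beta$ and $D$. For $n=k^A$ with $A$ large, the hypothesis on $m$ holds and the last two terms of the bound tend to zero. Hence $\limsup_k\Risk_{n,m}\le2\delta$.
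\end{proof}

\begin{proof}[Proof of b)]
Fix $\delta$ and let $A$ be given by learnability. Couple $\theta\sim\pi$ with $\theta^\circ\sim\gamma$ by Proposition~\ref{prop:radius}, and draw an independent test example $(\xi,\zeta,y)$. Put $R^2=n\log m$, which is at most $m$ for large $k$. With probability $1-o(1)$ we have $|\theta-\theta^\circ|\le R$.

The condition $\beta>\frac{D+2}{D+1}$ makes $R^{D+2}/m^{(D+1)/2}$ smaller than a negative power of $m$. By Theorem~\ref{thm:collapse} and Proposition~\ref{prop:simulate}, the function $g=g_{\theta^\circ,\theta,\zeta}\in\mathcal A_D(k,C)$ satisfies $|f_\theta(x)-g(\xi)|\le1$ with probability $1-o(1)$. Consequently
\[
\Pr\big(yg(\xi)<1\big)\le\Pr\big(yf_\theta(x)<2\big)+o(1)\le\delta/\varphi(2)+o(1).
\]
The triple $(\theta^\circ,\theta,\zeta)$ is independent of $(\xi,y)$, so some fixed value of it achieves this bound. Since $\delta$ is arbitrary, the task has depth at most $D$.
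\end{proof}

\subsection{Examples and theoretical implications}\label{sec:implications}

We illustrate the first two thresholds with uniformly distributed $\xi$ and constant $\zeta$. \emph{Parity} is the label $y=\prod_i\xi_i$. For the \emph{generalized inner product}, let $b=\lfloor\frac14\log_2k\rfloor$ and arrange the first $b\lfloor k/b\rfloor$ bits in an array with $b$ columns. The label is $-1$ raised to the number of rows whose entries all equal $1$.

Parity is a piecewise linear function of $\sum_i\xi_i$, and the indicator of an all-one row is a single ReLU. The two labels thus belong to $\mathcal A_1(k,C)$ and $\mathcal A_2(k,C)$ respectively, for an absolute constant $C$.

\begin{cor}\label{cor:parity}
For $L\ge3$, parity is learnable at every width exponent $1\le\beta<2$ and at no width exponent $\beta>2$.
\end{cor}
\begin{proof}
The sign of a polynomial of fixed degree agrees with parity on at most a fraction $\frac12+o(1)$ of the cube~\citep{aspnes}. So parity has depth at most $1$ but not depth at most $0$. Apply Theorem~\ref{thm:main}.
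\end{proof}

At the second threshold we can prove a separation for the correlation between output and label. It shows, without any complexity assumption, that two natural functions appear at different distances inside the lazy regime.

\begin{cor}\label{cor:gip}
Let $L\ge4$ and $m=k^A$, with $A$ a sufficiently large fixed integer. Let $R_*$ be the least value of $|\theta-\theta^\circ|$ among networks with $\E[yf_\theta(x)]\ge1$. With probability tending to one,
\[
m^{1/2}\lesssim R_*^2\le k^Cm^{1/2}\quad\text{for parity},\qquad
m^{2/3}\lesssim R_*^2\le k^Cm^{2/3}\quad\text{for the generalized inner product},
\]
where the exponent $C$ does not depend on $A$.
\end{cor}
\begin{proof}
Let $D=1$ or $D=2$ respectively. The upper bounds follow from Lemma~\ref{lem:plant} with $g=y$ and $M=k$, and from Markov's inequality.

For the lower bounds, take $R^2=m^{D/(D+1)}/(\log m)^{C'}$ with $C'$ large, and apply Theorem~\ref{thm:collapse} and Proposition~\ref{prop:simulate} at level $D-1$. By Markov's inequality, for any fixed $p$, w.o.p.\ their conclusions fail on at most a fraction $m^{-p}$ of the inputs. On those inputs $f_\theta$ and $g$ are bounded by a fixed power of $m$. Thus every $\theta$ in the ball has some $g\in\mathcal A_{D-1}(k,C'')$ with $\E_\xi|f_\theta-g|=o(1)$, uniformly in $\theta$. It remains to show that $\E[yg]=o(1)$. For parity this expectation is zero once $k>C''$.

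For the generalized inner product we follow \citet{hastad}. By \citet{bns}, if each $\chi_i$ takes values in $\{0,1\}$ and does not depend on column $i$, then
\[
\Big|\E\Big[y\prod_{i\le b}\chi_i\Big]\Big|\le\exp\big(-c\lfloor k/b\rfloor4^{-b}\big)
\]
for an absolute $c>0$. This is smaller than any negative power of $k$. Round the coefficients of the polynomials in $g$ to multiples of a large negative power of $k$, which changes $g$ by $o(1)$. Each such polynomial $q$ has degree at most some constant $J<b$. Hence $q=q_1+\dots+q_{J+1}$, where $q_i$ does not involve column $i$ and takes polynomially many values. So $\relu(q)$, and therefore $g$, is a combination of polynomially many products $\prod_i\chi_i$ with polynomially bounded coefficients.
\end{proof}

These effects are invisible to expansions in the parameters. The Taylor polynomial of $f_\theta$ at $\theta^\circ$, of any fixed order, is a sum of products of boundedly many frozen quantities. The first step of Proposition~\ref{prop:simulate} applies to all derivatives of $\sigma$, so this model is approximated in $\mathcal A_0$. It therefore fails on parity, which the posterior learns for $\beta<2$.

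Finally, we comment on running time. Under standard cryptographic assumptions, no polynomial-time algorithm learns all majority circuits of depth two~\citep{klivans}. One should therefore not expect an efficient version of Theorem~\ref{thm:main}a) in full. For noiseless gradient flow we have only a weak positive result, in a simpler model. Proposition~\ref{prop:flow} in Appendix~\ref{app:flow} shows that, shortly after time $\sqrt m$, it can reduce the loss polynomially more than gradient flow with any fixed bounded kernel.

\section{Conclusion}\label{sec:conclusion}

Constancy of the NTK sets in when the width exceeds the number of examples, but the limitations of kernels set in only when the width exceeds its square. In between, the posterior of a deep network learns $D$ layers of features, where $D$ is determined by the thresholds $m=n^{1+1/D}$. The hidden-layer movements emphasized by \citet{starnaud} can thus be vanishingly small per neuron and still carry any fixed number of layers of computation.

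Several questions remain. We have not treated the threshold values of $\beta$ themselves. The depth collapse theorem uses smoothness, and the exact ReLU may behave differently. It would also be valuable to know for which tasks gradient descent reaches the higher thresholds in polynomial time, and how the thresholds change in convolutional and residual architectures.

\appendix

\section{Theoretical assumptions}\label{app:assumptions}

The results of Sections~\ref{sec:background} to~\ref{sec:effective} use the following.
\begin{description}
\item[Activation:] $\sigma$ is smooth, each derivative of order at least one is bounded, and $\sigma-\relu$ is bounded. For a standard Gaussian $G$, both $\E\sigma(G)$ and $\E\sigma'(G)$ are nonzero. Softplus, GELU and SiLU have these properties.
\item[Architecture:] The depth $L$ is fixed, all hidden layers have width $m$, there are no biases, and the output is scalar. All layers are trained.
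\item[Data:] Theorems~\ref{thm:learn} and~\ref{thm:collapse} allow any dimension and any inputs on the sphere. Theorem~\ref{thm:main} concerns Boolean inputs with $d=k^2$. The irrelevant coordinates are needed only in the first step of Proposition~\ref{prop:simulate}.
\end{description}

\section{Additional lemmas and proofs}\label{app:lemmas}

\begin{lem}\label{lem:kernel}
For unit vectors $x,x'$ and $1\le l\le L$,
\[
\E\big(h_l^\circ(x)^\top h_l^\circ(x')/m-\Sigma^{(l)}(x,x')\big)^2\le C/m .
\]
For $l\ge2$, the kernel $\Sigma^{(l)}$ is a power series in $x^\top x'$ whose coefficients are all positive and do not depend on $d$.
\end{lem}
\begin{proof}
Let $S_l$ be the $2\times2$ Gram matrix of $h^\circ_l(x)/\sqrt m$ and $h^\circ_l(x')/\sqrt m$, and let $S_0$ be that of $x,x'$. Given the earlier layers, $S_l$ is an average of $m$ independent terms with mean $F(S_{l-1})$, where $F(S)=\E\,\sigma(G)\sigma(G)^\top$ for $G\sim N(0,S)$. Gaussian interpolation expresses the derivatives of $F$ through expectations of $\sigma'\sigma'$ and $\sigma''\sigma$. Hence
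\[
|F(S)-F(S')|\le C(1+|S|+|S'|)\,|S-S'| .
\]
By induction, using the Marcinkiewicz--Zygmund and H\"older inequalities, $S_l$ is within $C_pm^{-1/2}$ of its limit in every $L^p$.

The Hermite expansion gives $\Sigma^{(l)}=\sum_ia_{l,i}(\Sigma^{(l-1)})^i$ on the sphere, with $a_{l,i}\ge0$ independent of $d$. Infinitely many $a_{l,i}$ are positive because $\sigma$ is not a polynomial. Our assumptions give $a_{1,0},a_{1,1}>0$. If $\Sigma^{(l-1)}$ has positive constant and linear coefficients, its $i$th power has positive coefficients up to degree $i$. The second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lazy}]
W.o.p., $|z_1^\circ|\le2\sqrt m$ and $\|\bar W_l^\circ\|_{\mathrm{op}}\le3$ for $l\ge2$, so $|h_l^\circ|\le C\sqrt m$. The first claim follows from $|z_1-z_1^\circ|\le R$ and
\[
|z_{l+1}-z_{l+1}^\circ|\le C|z_l-z_l^\circ|+\eps|h_l^\circ| .
\]
Put $b_l=\sqrt m\,\partial f/\partial h_l$, so that $b_L=W_{L+1}^\top$ and $b_l=\bar W_{l+1}^\top(\sigma'(z_{l+1})\odot b_{l+1})$. Given the hidden layers, each coordinate of $b_l^\circ$ is a centered Gaussian with variance at most $C$. Hence $|b_l^\circ|_\infty\lesssim1$ w.o.p. We have $|b_L-b_L^\circ|\le R$ and
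\[
|b_l-b_l^\circ|\le C|b_{l+1}-b_{l+1}^\circ|+C|b_{l+1}^\circ|_\infty|z_{l+1}-z_{l+1}^\circ|+C\eps|b^\circ_{l+1}| .
\]
So $b_l$, and likewise $\delta_l=\sigma'(z_l)\odot b_l$, moves by $\lesssim R$ and has norm $\lesssim\sqrt m$. The blocks of $\nabla f$ are $\delta_1x^\top/\sqrt m$, then $\delta_lh_{l-1}^\top/m$ for $2\le l\le L$, and finally $h_L^\top/\sqrt m$. Each has norm $\lesssim1$ and moves by $\lesssim\eps$.
\end{proof}

\section{Gradient flow at the first threshold}\label{app:flow}

This appendix uses a simpler model, and its constants may depend on $d$. Let $f(x)=m^{-1/2}\sum_qa_q\relu(w_q^\top x)$, with standard Gaussian $w_q$ and $a_q=0$ at initialization. Both layers follow the gradient flow of $\frac12\|f-y\|^2$, where the norm is that of $L^2(S^{d-1})$ for the uniform probability measure. The proof follows one favorably initialized neuron, in the spirit of \citet{chizat18}.

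\begin{prop}\label{prop:flow}
Fix $d>16$, let $\nu\to\infty$ through even integers, and put $m=\nu^d$. Let $y=y_u$ be the zonal spherical harmonic with degree $\nu$, pole $u$ and unit norm. There is a time $t_*\lesssim m^{1/2+2/d}$ by which, with probability tending to one, the loss has decreased by an amount $\Gamma\gtrsim m^{-4/d}$. For any kernel with $K(x,x)\le1$, kernel gradient flow from zero decreases the loss by $\lesssim m^{-1/2+4/d}$ in time $t_*$, on average over uniform $u$.
\end{prop}
\begin{proof}
The harmonics of degree $\nu$ form a space of dimension $N_\nu\asymp\nu^{d-2}$, and $y=\sqrt{N_\nu}P_\nu(u^\top x)$ with $P_\nu(1)=1$. The Funk--Hecke coefficient of $\relu$ at even degree $\nu$ has magnitude of order $\nu^{-(d+2)/2}$~\citep[Appendix D]{bach}. After changing the sign of $y$ if needed, we thus have, for unit $w$,
\[
V_0(w):=\langle y,\relu(w^\top\cdot)\rangle=vP_\nu(u^\top w),\qquad v\asymp\nu^{-2}.
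\]
Bernstein's inequality gives $P_\nu(\cos\vartheta)\ge1-\nu\vartheta$. So $V_0\ge v/2$ on a cap of measure of order $\nu^{1-d}=\nu/m$. With probability tending to one, some neuron starts with its direction in this cap and with $|w^\circ|\ge1$.

Use the time $\tau=t/\sqrt m$, and let $t_*$ correspond to $\tau_*=8v^{-1}\log m$. The decrease of the loss at time $t$ is $\Gamma_t=\langle y,f\rangle-\frac12\|f\|^2\le\Gamma\le\frac12$. Since $\frac d{dt}\frac12|a|^2=\Gamma_t-\frac12\|f\|^2$, we get
\[
|a|^2\le t_*\le m,\qquad\int_0^\tau\|f\|^2\le2\Gamma\tau\quad(\tau\le\tau_*).
\]
For the chosen neuron, $|w|^2-a_q^2$ is conserved. Write $a_q=|w^\circ|\sinh s$ and $\hat w=w/|w|$. With $V_\tau(w)=\langle y-f,\relu(w^\top\cdot)\rangle$ and the spherical gradient $\nabla$, the flow reads
\[
s'=V_\tau(\hat w),\qquad\hat w'=\tanh(s)\nabla V_\tau(\hat w).
\]
Both $|V_\tau-V_0|$ and $|\nabla V_\tau-\nabla V_0|$ are at most $\|f\|$.

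Suppose that $\Gamma<v^2/(16\log m)$. As long as $V_0(\hat w)\ge v/4$, we have $s\ge\tau(v/4-\sqrt{2\Gamma})\ge v\tau/8$ for large $m$. In particular $s\ge0$, so
\[
\tfrac d{d\tau}V_0(\hat w)\ge\tanh(s)\big(|\nabla V_0|^2-|\nabla V_0|\,\|f\|\big)\ge-\tfrac14\|f\|^2 .
\]
Hence $V_0(\hat w)\ge v/2-\Gamma\tau_*/2>v/4$, and the condition persists up to $\tau_*$. Then $a_q\ge\sinh(\log m)$, contradicting $|a|^2\le m$. Therefore $\Gamma\ge v^2/(16\log m)$.

Kernel gradient flow decreases the loss by $\frac12\langle y,(1-e^{-2t_*K})y\rangle\le t_*\langle y,Ky\rangle$. The average of $y_u\otimes y_u$ is $1/N_\nu$ times the projection onto degree $\nu$, and $\operatorname{tr}K\le1$. The average decrease is thus at most $t_*/N_\nu\lesssim m^{-1/2+4/d}$.
\end{proof}

\end{document}
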